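# A Potential Proof of the Regret Bounds for Multi-Objective Online Learning

Claude

*Autonomous unpublished manuscript*

This note gives a short, self-contained proof of the two main theorems of *Multi-Objective Online Learning* [1], namely the static regret bound (Theorem 4.4) and the dynamic regret bound (Theorem 4.6) for the DR-OMMD algorithm. The simplification concerns the dynamic bound, which takes most of the work in [1]. We obtain it by summing one inequality for one potential, without path lengths or a partition of the horizon. The assumptions are unchanged and the resulting bound is stronger. Section A discusses earlier work. Section B fixes the setting. Section C states the results and compares them with those of [1], including two corrections to parameter choices. Section D gives the proofs, with the whole main argument in D.1. Section E treats varying learning rates.

## A Related Work

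Our argument draws on three areas: multi-objective online learning, dynamic regret under temporal variability, and Moreau envelope potentials.

### A.1 Multi-Objective Online Learning

The framework and the algorithm come from [1], a later version of which appeared as [8]. Regret there is based on the Pareto suboptimality gap (PSG) used in multi-objective bandits [10]. The static proof in [1] replaces the weights $\lambda_t$ of the algorithm by the fixed preference $\lambda_0$, and then applies the standard mirror descent inequality [2]. We keep both steps and claim no novelty for the static part.

The dynamic proof in [1] takes a different route. It rewrites PSG in max-min form and then studies the moving scalarization $\lambda_t^\top F_t$, whose variability requires a further lemma. We use $\lambda_0$ for the dynamic regret too, which makes both of these steps unnecessary.

### A.2 Dynamic Regret Under Temporal Variability

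The rate $V_T^{1/3}T^{2/3}$ is due to Besbes, Gur and Zeevi [3], whose block argument is the simplest earlier proof we know. One cuts the horizon into blocks, bounds the static regret on each block, and compares the best fixed decision of each block with its per-round minimizers. For mirror descent without restarts, [7, 13] and [1] carry this out by inserting a piecewise constant comparator into a path-length bound.

Other analyses concern different settings. The greedy and implicit methods of [5] use the whole loss function rather than its gradient. The reduction of [11] passes through discounted regret. The tracking analysis of [9] assumes smoothness. Like ours, its potential adds a weighted optimality gap to a distance term, but it keeps the comparator fixed and unrolls a recursion over a window of rounds.

### A.3 Moreau Envelope Potentials

Davis and Drusvyatskiy [6] analyze subgradient methods by taking the Moreau envelope as the potential and the proximal point as the comparator. A Bregman version appears in [12]. The closest work to ours is that of Cai, Daskalakis, Luo, Wei and Zheng [4], who telescope the envelope of a fixed function to bound online regret against its proximal points.

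We borrow this device and add two observations. First, we take the envelope of the *current optimality gap*, so that temporal variability controls its drift. Second, the proximal point is then automatically almost optimal for the current round, so regret against it bounds the dynamic regret. To our knowledge, the temporal variability bound has not been proved in this way before.

## B Details of the Setting and the Algorithm

Let $\mathcal X\subset\mathbb R^n$ be nonempty, compact and convex, with diameter at most $D$ in a norm $\|\cdot\|$ whose dual is $\|\cdot\|_*$. Let $\mathcal S_m$ be the probability simplex. In round $t=1,\dots,T$ the learner plays $x_t\in\mathcal X$ and receives $F_t=(f_t^1,\dots,f_t^m)$. The assumptions are those of [1].

- Each $f_t^i$ is convex and differentiable, with $|f_t^i|\le F$ and $\|\nabla f_t^i\|_*\le G$ on $\mathcal X$.
- The regularizer $R$ is differentiable and 1-strongly convex. Its divergence $B_R(u,x)=R(u)-R(x)-\langle\nabla R(x),u-x\rangle$ satisfies $B_R(u,x)-B_R(y,x)\le\gamma\|u-y\|$ on $\mathcal X$. We use this last condition only with $y=x$, which gives $B_R\le\gamma D$.
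- For the dynamic bounds, $\sum_{t=1}^{T-1}\sup_{x\in\mathcal X}|f_{t+1}^i(x)-f_t^i(x)|\le V_T$ for every $i$.

Write $\mathcal X_t^*$ and $\mathcal X^*$ for the Pareto sets of $F_t$ and $\sum_tF_t$. The PSG in round $t$ is

$$\Delta_t(x_t)=\inf\{\epsilon\ge0:\ \forall x\in\mathcal X_t^*\ \exists i,\ f_t^i(x_t)-\epsilon<f_t^i(x)\},$$

and the static and dynamic regrets are

$$R_{\rm MOS}(T)=\sup_{x^*\in\mathcal X^*}\inf_{\lambda\in\mathcal S_m}\sum_{t=1}^T\lambda^\top(F_t(x_t)-F_t(x^*)),\qquad R_{\rm MOD}(T)=\sum_{t=1}^T\Delta_t(x_t).$$

Given $x_1\in\mathcal X$, $\lambda_0\in\mathcal S_m$ and $\eta,\alpha>0$, DR-OMMD forms the matrix $\nabla F_t(x_t)$ with columns $\nabla f_t^i(x_t)$ and computes

$$\lambda_t\in\arg\min_{\lambda\in\mathcal S_m}\ \|\nabla F_t(x_t)\lambda\|_*^2+\alpha\|\lambda-\lambda_0\|_1,\tag{1}$$

$$g_t=\nabla F_t(x_t)\lambda_t,\qquad x_{t+1}=\arg\min_{x\in\mathcal X}\ \eta\langle g_t,x\rangle+B_R(x,x_t).\tag{2}$$

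We write (1) with the dual norm, as the proofs in [1] do. The main theorem does not depend on this choice.

## C Details of the Theoretical Results

### C.1 The Regret Bounds for DR-OMMD

Define

$$c_t=\frac\eta2\|g_t\|_*^2+2F\|\lambda_t-\lambda_0\|_1,\qquad C_T=\sum_{t=1}^Tc_t.$$

**Theorem C.1.** *Run (2) with any $\eta>0$ and any weights $\lambda_t\in\mathcal S_m$. Then for every $\lambda_0\in\mathcal S_m$ and every real $\delta\in(0,T]$,*

$$R_{\rm MOS}(T)\le C_T+\sup_{x^*\in\mathcal X^*}\frac{B_R(x^*,x_1)}{\eta}\le C_T+\frac{\gamma D}\eta,\tag{3}$$

$$R_{\rm MOD}(T)\le C_T+\frac{\gamma D}{\eta}\cdot\frac T\delta+2\delta V_T.\tag{4}$$

***Remark.*** The supplement [1] proves Theorems 4.4 and 4.6 without restating them, so we take their content from those proofs. Inequality (3) is Theorem 4.4 as established in [1, Appendix I.1]. Theorem 4.6 is obtained there by substituting a value of $\delta$ into the more general [1, Lemma E.3], whose proof concludes that

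$$R_{\rm MOD}(T)\le\frac\eta2\sum_{t=1}^T\|g_t\|_*^2+4\delta F\sum_{t=1}^T\|\lambda_t-\lambda_0\|_1+\frac{\gamma D}\eta\Big\lceil\frac T\delta\Big\rceil+2\delta V_T$$

for $\delta\in\{1,\dots,T\}$. Inequality (4) implies this **term by term**. It also lowers the coefficient $4\delta F$ to $2F$, removes the ceiling, and allows non-integer $\delta$.

On the range of step sizes in Theorem 4.6, we obtain the following form.

**Corollary C.2.** *If $\frac{4V_T}{G^2T}\le\eta\le\frac{4V_T}{G^2}$, then*

$$R_{\rm MOD}(T)\le\frac{\eta G^2T}2+\frac{4\gamma DV_T}{\eta^2G^2}+\frac\eta2\sum_{t=1}^T\Big(\|g_t\|_*^2+\frac{8FG^2T}{V_T}\|\lambda_t-\lambda_0\|_1\Big).$$

To state the rates, let $M_t$ be the minimum value in (1), and put

$$\eta_s=\frac{\sqrt{2\gamma D}}{G\sqrt T},\qquad\eta_d=\frac2G\Big(\frac{\gamma DV_T}{GT}\Big)^{1/3},\qquad Q=(\gamma DG^2)^{1/3}V_T^{1/3}T^{2/3}.$$

**Corollary C.3.** *DR-OMMD with any $\alpha\ge4F/\eta$ satisfies the following.*

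*(i) If $\eta=\eta_s$, then $R_{\rm MOS}(T)\le G\sqrt{2\gamma DT}$.*

*(ii) If $V_T\ge G\sqrt{\gamma D/(8T)}$ and $\eta=\eta_d$, then $R_{\rm MOD}(T)\le\frac{\eta_d}2\sum_{t=1}^TM_t+2Q\le3Q$.*

*(iii) If $V_T<G\sqrt{\gamma D/(8T)}$ and $\eta=\eta_s$, then $R_{\rm MOD}(T)\le\frac32G\sqrt{2\gamma DT}$.*

***Remark.*** The choice $\alpha=8FG^2T/V_T$ of [1] exceeds $4F/\eta$ throughout the range in Corollary C.2. Hence (i) and (ii) recover [1, Corollaries E.1 and E.2 and Theorem E.4], with the same constants, in the regime treated there. They also show that the single rule $\alpha=4F/\eta$ serves both regrets.

### C.2 The Regret Bounds for A-DR-OMMD

The adaptive algorithm A-DR-OMMD uses $\alpha_t$ and $\eta_t$ in (1) and (2).

**Theorem C.4.** *Let $\eta_1\ge\dots\ge\eta_T>0$, and define $c_t$ with $\eta_t$ in place of $\eta$. Then for any weights in $\mathcal S_m$ and every real $\delta\in(0,T]$,*

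$$R_{\rm MOS}(T)\le C_T+\frac{\gamma D}{\eta_T},\qquad R_{\rm MOD}(T)\le C_T+\frac{\gamma D}{\eta_T}\cdot\frac T\delta+2\delta V_T.$$

The first bound is [1, Theorem D.2]. The second strengthens [1, Lemma J.3], on which the adaptive dynamic results of [1] rest.

### C.3 Comparison with the Earlier Proofs

The table shows what becomes of each part of the original dynamic proof.

| Ingredient in [1] | In Section D.1 |
|---|---|
| One-step mirror descent inequality (Lemma I.1) | Kept and proved |
| Max-min form of PSG (Proposition 3.1, Lemma G.1) | Replaced by "a minimum is at most an average" |
| Path-length bound (Lemma I.2) | Not needed |
| Variability of $\lambda_t^\top F_t$ (Lemma I.3) | Not needed |
| Blocks, block comparators, and drift within blocks | Replaced by the one-round inequality (8) |

The last row is a simplification even for a single objective. In its most economical form, the block argument of [3] still sums a regret bound over each block, selects a comparator for the block, accumulates the drift between its rounds, sums over blocks, and rounds the block length. Our argument compares only round $t$ with round $t+1$ and sums once.

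### C.4 Two Corrections to the Parameter Choices

Nothing in this subsection is used in the proofs.

First, [1, Appendix I.4] substitutes $\delta=\eta G^2T/V_T$ and asserts that $1\le\delta\le T$. On the stated range of $\eta$, this value runs over $[4,4T]$. Corollary C.2 uses $\delta=\eta G^2T/(4V_T)$, which does run over $[1,T]$ and reproduces the constants of [1, Theorem E.4]. The printed value may also be used in (4) whenever it is at most $T$.

Second, for very small $V_T$, [1, Theorem E.5] claims regret $O(\sqrt T)$ with $\eta=4V_T/G^2$. This step size is too small. Corollary C.3(iii) attains the claimed bound with $\eta_s$ instead.

One example shows that both changes are needed. Let $\mathcal X=[0,1]$, $R(x)=x^2/2$, $x_1=1$ and $\gamma=D=G=1$. Let every objective equal $x$, with the constant $V_T=1/(4T)$ added in the last round. With $\eta=4V_T/G^2=1/T$ we get $\lambda_t=\lambda_0$ and $x_t=1-(t-1)/T$, so $R_{\rm MOD}(T)=(T+1)/2$. This is not $O(\sqrt T)$. For $T>8$ it also exceeds $T/4+5/2$, the value of the right side of (4) at the printed choice $\delta=4T$.

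## D Proofs of the Regret Bounds for DR-OMMD

### D.1 Proof of Theorem C.1

*Proof.* Put

$$f_t=\lambda_0^\top F_t,\qquad h_t=f_t-\min_{\mathcal X}f_t,\qquad b_t(u)=\frac{B_R(u,x_t)}\eta,\qquad K=\frac{\gamma D}\eta.$$

Thus $h_t$ has minimum $0$, and $0\le b_t\le K$.

**One round.** Fix $u\in\mathcal X$. The optimality condition for (2), followed by the definition of $B_R$, gives

$$\eta\langle g_t,x_{t+1}-u\rangle\le\langle\nabla R(x_{t+1})-\nabla R(x_t),u-x_{t+1}\rangle=B_R(u,x_t)-B_R(u,x_{t+1})-B_R(x_{t+1},x_t).$$

Young's inequality and strong convexity give $\eta\langle g_t,x_t-x_{t+1}\rangle\le\frac{\eta^2}2\|g_t\|_*^2+B_R(x_{t+1},x_t)$. Adding the two and dividing by $\eta$,

$$\langle g_t,x_t-u\rangle\le\frac\eta2\|g_t\|_*^2+b_t(u)-b_{t+1}(u).\tag{5}$$

By convexity, the left side is at least $\lambda_t^\top(F_t(x_t)-F_t(u))$. Replacing $\lambda_t$ by $\lambda_0$ changes this quantity by at most $2F\|\lambda_t-\lambda_0\|_1$ and turns it into $h_t(x_t)-h_t(u)$. Hence

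$$h_t(x_t)+b_{t+1}(u)\le c_t+h_t(u)+b_t(u)\qquad\text{for all }u\in\mathcal X.\tag{6}$$

**Static regret.** Take $\lambda=\lambda_0$ in the definition of $R_{\rm MOS}(T)$ and sum (6) with $u=x^*$. This gives (3).

**Dynamic regret.** If $\epsilon>h_t(x_t)$, then for every $x\in\mathcal X$ the $\lambda_0$-average of the numbers $f_t^i(x_t)-f_t^i(x)$ is below $\epsilon$, so one of them is. Therefore $\Delta_t(x_t)\le h_t(x_t)$.

Set $F_{T+1}=F_T$ and $v_t=\sup_{\mathcal X}|f_{t+1}-f_t|$. The triangle inequality gives $\sum_{t=1}^Tv_t\le V_T$. Both $f_t$ and its minimum move by at most $v_t$, so $h_{t+1}\le h_t+2v_t$.

For $1\le t\le T+1$, define the potential

$$\Phi_t=\min_{u\in\mathcal X}\{b_t(u)+w_th_t(u)\},\qquad w_t=\min\{\delta,\,T+1-t\},$$

and let $u_t$ attain the minimum. Evaluating the bracket at a zero of $h_t$ shows that

$$0\le w_th_t(u_t)\le\Phi_t\le K.\tag{7}$$

Now use $u_t$ as a candidate in the minimum defining $\Phi_{t+1}$, and apply (6):

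$$\begin{aligned}
h_t(x_t)+\Phi_{t+1}&\le h_t(x_t)+b_{t+1}(u_t)+w_{t+1}h_t(u_t)+2\delta v_t\\
&\le c_t+\Phi_t+(1+w_{t+1}-w_t)\,h_t(u_t)+2\delta v_t\\
&\le c_t+\Phi_t+(1+w_{t+1}-w_t)\,K/\delta+2\delta v_t.
\end{aligned}\tag{8}$$

For the last line, the factor $1+w_{t+1}-w_t$ is nonnegative and vanishes unless $w_t=\delta$, in which case (7) gives $h_t(u_t)\le K/\delta$.

Sum (8) over $t=1,\dots,T$. Since $\Phi_1\le K$, $\Phi_{T+1}\ge0$, $w_1=\delta$ and $w_{T+1}=0$,

$$R_{\rm MOD}(T)\le\sum_{t=1}^Th_t(x_t)\le C_T+K+(T-\delta)\frac K\delta+2\delta V_T=C_T+\frac{KT}\delta+2\delta V_T,$$

which is (4). ■

***Remark.*** The constant weight $w_t\equiv\delta$ already proves (4) with $T/\delta+1$ in place of $T/\delta$. Lowering the weight in the final rounds serves only to remove the extra $1$.

### D.2 Proof of Corollary C.2

*Proof.* Take $\delta=\eta G^2T/(4V_T)\in[1,T]$ in (4). Then

$$2\delta V_T=\frac{\eta G^2T}2,\qquad\frac{\gamma DT}{\eta\delta}=\frac{4\gamma DV_T}{\eta^2G^2}.\tag{9}$$

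Moreover $c_t=\frac\eta2\big(\|g_t\|_*^2+\frac{4F}\eta\|\lambda_t-\lambda_0\|_1\big)$, and the lower bound on $\eta$ gives $4F/\eta\le FG^2T/V_T\le8FG^2T/V_T$. ■

### D.3 Proof of Corollary C.3

*Proof.* Since $\alpha\ge4F/\eta$, we have $c_t\le\frac\eta2M_t$. Taking $\lambda=\lambda_0$ in (1) gives $M_t\le G^2$. Hence

$$C_T\le\frac\eta2\sum_{t=1}^TM_t\le\frac{\eta G^2T}2.$$

(i) At $\eta=\eta_s$ we have $\eta G^2T/2+\gamma D/\eta=G\sqrt{2\gamma DT}$. Apply (3).

(ii) The condition on $V_T$ gives $\eta_d\le4V_T/G^2$, so $\delta=\eta_dG^2T/(4V_T)$ lies in $(0,T]$. At $\eta=\eta_d$, both quantities in (9) equal $Q$. Apply (4).

(iii) Take $\delta=T$ in (4). The first two terms total at most $G\sqrt{2\gamma DT}$, as in (i). The third is $2TV_T\le\frac12G\sqrt{2\gamma DT}$. ■

## E Proof of the Regret Bounds for A-DR-OMMD

*Proof of Theorem C.4.* Set $\eta_{T+1}=\eta_T$ and redefine

$$K=\frac{\gamma D}{\eta_T},\qquad b_t(u)=K-\frac{\gamma D-B_R(u,x_t)}{\eta_t}.$$

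Because $0\le B_R\le\gamma D$ and the learning rates are non-increasing,

$$0\le b_t\le K,\qquad\frac{B_R(u,x_t)-B_R(u,x_{t+1})}{\eta_t}\le b_t(u)-b_{t+1}(u).$$

Thus (5) holds with $\eta_t$ in place of $\eta$, and (6) follows as before. Summing (6) at $u=x^*$ gives $R_{\rm MOS}(T)\le C_T+K$. The dynamic part of Section D.1 uses $b_t$ only through its continuity, inequality (6) and the bounds $0\le b_t\le K$, so it applies unchanged. ■
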